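\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\e{\varepsilon}
\def\o{\omega}
\def\R{{\bf R}}
\def\Z{{\bf Z}}
\def\X{{\cal X}}
\def\K{{\cal K}}
\def\wK{\widehat{\cal K}}
\def\D{{\cal D}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\title{Spectral gaps and weak predictability in $L_r$ for $r\neq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutions over the future of a deterministic process are approximated by convolutions over its past with integrable kernels. The error is measured in $L_r(\R)$, where $1\le r<\infty$ and $r\ne2$. The inputs range over a closed translation-invariant subspace of $L_r$; for $r>2$, inputs of finite energy are assumed to be dense in it. We prove that only two cases occur. If the spectra of the inputs avoid a common interval, then the worst-case error can be made arbitrarily small. Otherwise it is exactly the same as for unrestricted inputs, even if the predictor may depend on the input. For $r<2$, we also prove that every process without a spectral gap becomes unpredictable after an arbitrarily small relative change of its Fourier transform. So for $r<2$, in contrast with the Kolmogorov--Krein theorem, neither fast decay of the spectrum nor its vanishing on a set of positive measure can replace a gap. Applications are given to ideal low-pass filters and to stable moving averages.
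\\ {\bf Key words}: prediction, spectral gap, Kolmogorov--Krein theorem, Fourier multipliers, ideal low-pass filters, stable processes.
\\ AMS classification: 60G25, 42A65, 42A45, 93E10.
\end{abstract}

\section{Introduction}
We ask which restrictions on the spectrum make a continuous time process predictable. Dokuchaev (2008) defined weak $L_r$-predictability, for every $r$, as the possibility of approximating anticausal convolutions of a process by causal ones in the norm of $L_r(\R)$. For $r=2$ and $r=\infty$, he established it for band-limited and for high-frequency processes. Both classes have a gap in the spectrum. For the same two norms, the gap was later replaced by exponential decay of the spectrum, on a finite horizon (Dokuchaev (2010)), and by a deep zero at one frequency (Dokuchaev (2017)). Signals that do not decay are treated in Dokuchaev (2024).

For $r=2$, the complete answer is given by the Kolmogorov--Krein theorem (Krein (1945); see also Bingham (2012)). A process with Fourier transform $X$ is predictable if and only if
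\begin{equation}\label{krein}
\int_{-\infty}^{\infty}\frac{\log|X(\o)|}{1+\o^2}\,d\o=-\infty .
\end{equation}
Criteria of this type persist if an $L_r$-norm is taken in the frequency domain (Cambanis and Soltani (1984)). The $L_r$-norm in the time domain is a different matter. It is the norm that governs filters driven by $r$-stable noise and, for $r=1$, filters driven by arbitrary bounded disturbances. To our knowledge, no criterion was known for it. The closest result concerns two-sided translates: Lev and Olevskii (2011) proved that, for $1<r<2$, their completeness in $L_r$ cannot be read from the zeros of the Fourier transform.

We show that for finite $r\neq2$ a gap is necessary as well as sufficient for the predictability of a closed translation-invariant linear class, provided for $r>2$ that the class is generated by processes of finite energy. We also find the exact error when there is no gap. In that case, knowledge of the class, and even knowledge of the input itself when the predictor is designed, does not reduce the worst-case error at all (Theorem \ref{T1}). This applies, for instance, to processes whose Fourier transforms are carried by a dense open set of arbitrarily small measure. For $r<2$, we show further that any process without a gap can be made unpredictable while $|X|$ changes by a factor arbitrarily close to one (Theorem \ref{T2}).

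The sufficiency of a gap is a routine extension of the known results; the converse statements are the new part. Their proof uses the duality of Fig\`a-Talamanca (1965), transference in the manner of de Leeuw (1965), and the essential continuity of multipliers found by Lebedev and Olevskii (1994, 2006). It also uses the successive approximation method of Brown (1978), developed in Bercovici, Foias and Pearcy (1985), and the $\ell_r$-analogue of a Blaschke factor (see Cheng, Mashreghi and Ross (2020)). The versions that we need are proved below.

\section{Definitions}
Let $1\le r<\infty$ and $1/r+1/s=1$. We write $L_r$ for the complex space $L_r(\R)$ and $\|\cdot\|_r$ for its norm. Translations are denoted by $(\tau_vx)(t)=x(t-v)$. The Fourier transforms of $x,f,h,\varphi,\dots$ are denoted by $X,F,H,\Phi,\dots$, so that
$$X(\o)=\int_{-\infty}^{\infty}e^{-i\o t}x(t)\,dt.$$
For $x\in L_r$ this is a tempered distribution. If $r\le2$, it is a function from $L_s$. For $h\in L_1$, let $\|h\|_{\rm op}$ be the norm of the operator $x\mapsto h*x$ on $L_r$.

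\begin{definition}
Let $\K$ be the set of $k\in L_1$ such that $k(t)=0$ for $t>0$ and $\int|t\,k(t)|dt<\infty$. Let $\wK$ be the set of $h\in L_1$ such that $h(t)=0$ for $t<0$. Elements of $\wK$ are called predictors.
\end{definition}
Thus $(k*x)(t)$ depends on the values of $x$ after time $t$, and $(h*x)(t)$ on the values before time $t$. The set $\K$ contains the kernels of Dokuchaev (2008), as well as all integrable kernels with a finite horizon. In that paper a predictor is a real kernel with transfer function in $H^2\cap H^\infty$. We require integrability instead, so that predictors act on every $L_r$; the predictors constructed there have this property. We allow complex values because a gap need not be symmetric.

For $k\in\K$ and $x\in L_r$, set
$$
e_r(k,x)=\inf_{h\in\wK}\|k*x-h*x\|_r,\qquad
\Delta_r(k)=\inf_{h\in\wK}\|k-h\|_{\rm op}.
$$
The number $\Delta_r(k)$ is the optimal worst-case error when all that is known about the input is $\|x\|_r\le1$.

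\begin{definition}
A process $x\in L_r$ is $L_r$-predictable if $e_r(k,x)=0$ for all $k\in\K$. It is totally $L_r$-unpredictable if $e_r(k,x)>0$ for every nonzero $k\in\K$.
\end{definition}

\begin{definition}
An admissible class is a closed translation-invariant linear subspace $\X\subset L_r$ such that $\X\cap L_2$ is dense in $\X$. A set of processes, or a single process, has a spectral gap if there is a nonempty open interval on which all the corresponding Fourier transforms vanish.
\end{definition}
A closed translation-invariant subspace is stable under convolution with $L_1$. Convolving with a smooth approximate identity, we see that the density requirement holds automatically for $r\le2$.

\section{The main result}
\subsection{Predictability of translation-invariant classes}
\begin{theorem}\label{T1}
Let $1\le r<\infty$, $r\ne2$. Let $\X\subset L_r$ be an admissible class, and let $\X_1$ be its closed unit ball.
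\begin{itemize}
\item[(i)] For every $k\in\K$,
$$
\sup_{x\in\X_1}\inf_{h\in\wK}\|(k-h)*x\|_r=
\inf_{h\in\wK}\sup_{x\in\X_1}\|(k-h)*x\|_r=
\begin{cases}0&\text{if $\X$ has a spectral gap},\\
\Delta_r(k)&\text{otherwise.}\end{cases}
$$
Here $\Delta_r(k)>0$ for $k\neq0$, and $\Delta_1(k)=\|k\|_1$.
\item[(ii)] If $\X$ has no spectral gap, then totally $L_r$-unpredictable processes are dense in $\X$.
\end{itemize}
\end{theorem}
Consequently, the following properties of such a class are equivalent: it has a spectral gap; each of its elements is $L_r$-predictable; for each $k$, one sequence of predictors serves all its elements; for each $k$, one sequence serves uniformly on $\X_1$. For $r=1$, a class without a gap contains inputs on which no predictor does appreciably better than the zero predictor.

\subsection{Predictability and the size of the spectrum}
\begin{theorem}\label{T2}
Let $1\le r<2$, and let $x_0\in L_r$ have no spectral gap. For every $\e>0$ there is a totally $L_r$-unpredictable process $x\in L_r$ such that
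$$
\|x-x_0\|_r\le\e,\qquad |X(\o)-X_0(\o)|\le\e|X_0(\o)|\quad\text{for a.e. }\o .
$$
If $x_0$ is real, then $x$ can be taken real.
\end{theorem}

\begin{corollary}\label{C1}
Let $1\le r<2$, and let $p\ge0$ be a continuous function on $\R$. All processes $x\in L_r$ with $|X|\le p$ are $L_r$-predictable if and only if $p$ vanishes on an interval.
\end{corollary}
For example, the bounds $|X(\o)|\le\exp(-e^{|\o|})$ and $|X(\o)|\le\exp(-|\o|^{-q})$, $q>0$, do not ensure $L_r$-predictability for any $r<2$.

\begin{remark}
The restrictions on $r$ are needed. Let $E$ be a dense open set of finite measure. The class of $x\in L_2$ with $X=0$ a.e.\ outside $E$ has no gap, but all its elements satisfy (\ref{krein}). So Theorem \ref{T1} fails for $r=2$. Theorem \ref{T2} fails for every $r\ge2$. Indeed, let $x\in L_2\cap L_r$ satisfy (\ref{krein}). For a bounded $\rho\in\wK$, Young's inequality gives $\|\rho*(k-h)*x\|_r\le c_\rho\|(k-h)*x\|_2$. Letting $\rho$ run over an approximate identity, we get $e_r(k,x)=0$.
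\end{remark}

\section{On models with ideal low-pass filters and with stable noise}
Let $1<r<\infty$ and $\Omega>0$. By the theorem of M.~Riesz, the indicator of $[-\Omega,\Omega]$ is the transfer function of a bounded operator $x\mapsto x_L$ on $L_r$. We say that $x$ admits an ideal low-pass filter if $x_L$ is an $L_r$-limit of processes $h_n*x$ with $h_n\in\wK$. Dokuchaev (2008) observed that a mixed process is predictable if its low-frequency part can be observed causally. We can now say for which classes this happens.

\begin{corollary}\label{C2}
Let $1<r<\infty$, $r\neq2$. Every element of an admissible class admits an ideal low-pass filter if and only if the class has a spectral gap. The position of the gap relative to $\pm\Omega$ is irrelevant.
\end{corollary}

Next, let $1\le r<2$, and let $\zeta$ be a symmetric $r$-stable L\'evy process on $\R$. A real $x\in L_r$ defines the stationary moving average $\xi_x(t)=\int x(t-v)\,d\zeta(v)$. We say that $\xi_x(t)$ is linearly determined by the past if it is a limit in probability of finite linear combinations of the values $\xi_x(v)$, $v\le0$. In the Gaussian case, this holds for $t>0$ exactly under condition (\ref{krein}).

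\begin{corollary}\label{C3}
Let $1\le r<2$, and let $x_0\in L_r$ be real. If $x_0$ has a spectral gap, then every $\xi_{x_0}(t)$ is linearly determined by the past. Otherwise, for every $\e>0$ there is a real $x\in L_r$ with $|X-X_0|\le\e|X_0|$ such that no $\xi_x(t)$ with $t>0$ is linearly determined by the past.
\end{corollary}

\section{Proofs}
From now on $r\ne2$. If $r=1$, the symbol $L_s$ means the space $C_0(\R)$ of continuous functions vanishing at infinity, with the supremum norm. Let $\D$ be the set of functions with Fourier transforms in $C_c^\infty(\R)$. It is dense in $L_r$ and in $L_s$.

If $\varphi\in L_s$ and $x*\varphi$ vanishes on $(-\infty,0]$, then $(h*x*\varphi)(0)=0$ for all $h\in\wK$. Hence
\begin{equation}\label{cert}
|(k*x*\varphi)(0)|\le e_r(k,x)\,\|\varphi\|_s .
\end{equation}
Our aim is to construct such pairs $(x,\varphi)$ with $x*\varphi$ close to a prescribed function. We first approximate that function by sums of convolutions, and then merge the sums into a single convolution.

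\subsection{Sufficiency of a gap}
\begin{lemma}\label{gap}
Let $I$ be a nonempty open interval, $f\in L_1$, and $\e>0$. There is $h\in\wK$ such that $\|(f-h)*x\|_r\le\e\|x\|_r$ for all $x\in L_r$ with $X=0$ on $I$.
\end{lemma}
{\it Proof}. Let $J$ be the set of $g\in\D$ whose Fourier transforms are supported in $I$. Then $g*x=0$ for the processes in question, so it suffices to show that $\wK+J$ is dense in $L_1$. Let $\varphi\in L_\infty$ satisfy $(g*\varphi)(0)=0$ for all $g\in\wK+J$. Then $\varphi=0$ a.e.\ on $(-\infty,0)$, and $\Phi=0$ on $I$. Take a nonzero $\sigma\in\D$ with spectrum in a small neighbourhood of zero. The function $\sigma\varphi\in L_2$ vanishes on a half-line, and its Fourier transform vanishes on an interval. By the uniqueness theorem for $H^2$, $\sigma\varphi=0$. The zeros of $\sigma$ are isolated, so $\varphi=0$. $\Box$

\subsection{Duality}
Let $A$ be the space of sums $u=\sum_nf_n*\psi_n$ with $f_n\in L_r$, $\psi_n\in L_s$ and $\sum_n\|f_n\|_r\|\psi_n\|_s<\infty$. The norm $\|u\|_A$ is the infimum of the last sum over all representations. This is a Banach space of continuous functions, and $\|u\|_\infty\le\|u\|_A$. Translations are isometries of $A$, and functions with compact support are dense in it. It contains $C_c^\infty(\R)$, since $u=\frac12e^{-|\cdot|}*(u-u'')$. Let $A^+$ be the closed subspace of functions that vanish on $(-\infty,0]$.

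A multiplier is a bounded operator $Q$ on $L_r$ that commutes with translations. It has a symbol $m\in L_\infty$ with $\|m\|_\infty\le\|Q\|$: for $f\in L_r\cap L_2$, the Fourier transform of $Qf$ is $mF$. Symbols form an algebra closed under complex conjugation, and translation of a symbol preserves the operator norm.

The dual of $A$ is isometric to the space of multipliers, through $\Lambda_Q(f*\psi)=(Qf*\psi)(0)$ (Fig\`a-Talamanca (1965)). We recall the argument. A functional on $A$ gives a bilinear form on $L_r\times L_s$, and hence a multiplier, of the same norm. (For $r=1$, the measure $Qf$ has norm-continuous translates, so it belongs to $L_1$.) Conversely, let $Q$ have symbol $m$. Put $H_n(\o)=(m*\kappa_n)(\o)R(\o/n)$, where $\kappa_n\ge0$ is a standard mollifier and $R\in C_c^\infty$ is the Fourier transform of a probability density. Then $h_n\in\D$, $\|h_n\|_{\rm op}\le\|Q\|$, and $H_n\to m$ boundedly a.e. Therefore
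\begin{equation}\label{reg}
(h_n*f*\psi)(0)\to(Qf*\psi)(0),
\end{equation}
first for $f,\psi\in\D$ and then for all $f\in L_r$, $\psi\in L_s$. So $\Lambda_Q(u)=\lim(h_n*u)(0)$ is well defined on $A$. It follows that
\begin{equation}\label{norm}
\|u\|_A=\sup\{|(h*u)(0)|:\ h\in L_1,\ \|h\|_{\rm op}\le1\},\qquad u\in A.
\end{equation}
Since $|H|\le\|h\|_{\rm op}$, we obtain
\begin{equation}\label{FL1}
\|u\|_A\le(2\pi)^{-1}\|U\|_1\qquad\text{if }u\in A,\ U\in L_1.
\end{equation}

\begin{lemma}\label{dual}
For $k\in\K$, $\ \Delta_r(k)=\sup\{|(k*u)(0)|:\ u\in A^+,\ \|u\|_A\le1\}$.
\end{lemma}
{\it Proof}. For $u\in A^+$ and $h\in\wK$ we have $(h*u)(0)=0$. By (\ref{norm}), the supremum is at most $\Delta_r(k)$.

Conversely, apply the Hahn--Banach theorem to $L_1$ with the norm $\|\cdot\|_{\rm op}\le\|\cdot\|_1$. It gives $v\in L_\infty$, vanishing a.e.\ on $(-\infty,0)$, such that $(k*v)(0)=\Delta_r(k)$ and $|(f*v)(0)|\le\|f\|_{\rm op}$ for all $f\in L_1$. Let $\rho\in C_c^\infty(0,\infty)$ be a probability density. Let $\kappa\in C_c^\infty(\R)$ be even and positive definite, with $\kappa(0)=1$. Then $u=\kappa\cdot(\rho*v)$ belongs to $C_c^\infty(0,\infty)$, and
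$$|(f*u)(0)|=|((\kappa f)*\rho*v)(0)|\le\|\kappa f\|_{\rm op}\le\|f\|_{\rm op},$$
because $\kappa f$ is an average of modulations of $f$. By (\ref{norm}), $\|u\|_A\le1$. Dilating $\kappa$ and concentrating $\rho$ near zero, we get $(\kappa k)*\rho\to k$ in $L_1$. Hence $(k*u)(0)\to\Delta_r(k)$. $\Box$

\subsection{Processes without a gap determine the norm of a multiplier}
In this subsection and the next, $x_0\in L_r$ is a fixed process without a spectral gap. If $r>2$, we assume that $x_0\in L_2$. Thus $X_0$ is a function, and the set $E=\{X_0\neq0\}$ meets every interval in positive measure.

\begin{proposition}\label{P1}
The convex hull of the set
$$\{(h*x_0)*\psi:\ h\in L_1,\ \|h*x_0\|_r\le1,\ \|\psi\|_s\le1\}$$
is dense in the unit ball of $A$.
\end{proposition}

By a progression we mean a finite sequence $\o_j=a+j\theta$, $j=1,\dots,n$, with $\theta>0$. For complex $c_1,\dots,c_n$, put
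$$[c_j]_r=\Big(\frac1{2\pi}\int_0^{2\pi}\Big|\sum_jc_je^{ijt}\Big|^rdt\Big)^{1/r}.$$

\begin{lemma}\label{transfer}
Let $x\in L_r$, and let $x\in L_2$ if $r>2$. Let $Q$ be a multiplier with symbol $m$ such that $\|Q(h*x)\|_r\le B\|h*x\|_r$ for all $h\in L_1$. Then there is a null set $N$ such that
$$[m(\o_j)c_j]_r\le B\,[c_j]_r$$
for all $c_j$ and all progressions contained in $\{X\ne0\}\setminus N$.
\end{lemma}
{\it Proof}. Let $w(t)=e^{-t^2}$ and $w_{\eta,\o}(t)=\eta^{1/r}w(\eta t)e^{i\o t}$ for $0<\eta\le1$. Put $f_1=w*x$ and $f_2=w*Qx$. Both functions are in $L_2$, and $F_1=WX$, $F_2=mF_1$. For $f=f_1$ or $f=f_2$, let
$$D_\eta(\o)=\|w_{\eta,\o}*f-F(\o)w_{\eta,\o}\|_r .$$
We claim that $D_\eta\to0$ in measure on every bounded interval $J$ as $\eta\to0$.

If $r>2$, the Hausdorff--Young and H\"older inequalities give
$$D_\eta(\o)^2\le c\int|W(v)|^s\,|F(\o+\eta v)-F(\o)|^2dv .$$
The integral of the right side in $\o$ tends to zero, by continuity of translation in $L_2$.

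Let $r<2$. Put $b_l=\|f\|_{L_2(l,l+1)}$ and $\tilde w(t)=\sup_{|v|\le1}w(t+v)$. If $f=w*z$ with $z\in L_r$, then $b_l\le(\tilde w*|z|)(t)$ for $t\in[l,l+1]$. So $\sum_lb_l^r<\infty$. For fixed $t$,
$$(w_{\eta,\o}*f)(t)-F(\o)w_{\eta,\o}(t)=\eta^{1/r}e^{i\o t}\int\big(w(\eta t-\eta v)-w(\eta t)\big)f(v)e^{-i\o v}dv,$$
where the integral is a Fourier transform in $L_2$. Apply H\"older's inequality on $J$, Plancherel's theorem, and the subadditivity of $y\mapsto y^{r/2}$. Integrating then in $t$, we get
$$\int_JD_\eta(\o)^rd\o\le c_J\sum_l b_l^r\int\sup_{v\in[l,l+1]}|w(t-\eta v)-w(t)|^rdt .$$
Each integral on the right is at most $(2\|\tilde w\|_r)^r$ and tends to zero with $\eta$. The claim follows.

Choose a sequence $\eta\to0$ and a null set $N$ outside which $F_2=mF_1$, $F_1=WX$, and $D_\eta\to0$ for both functions. For a progression in $\{X\neq0\}\setminus N$, take $h=\sum_jc_jF_1(\o_j)^{-1}w_{\eta,\o_j}*w$. Then, in $L_r$,
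$$h*x=\sum_jc_jw_{\eta,\o_j}+o(1),\qquad Q(h*x)=\sum_jm(\o_j)c_jw_{\eta,\o_j}+o(1).$$
The function $|\sum_jc_je^{i\o_jt}|$ is periodic, so $\|\sum_jc_jw_{\eta,\o_j}\|_r\to\|w\|_r[c_j]_r$. The same holds for the coefficients $m(\o_j)c_j$, and the lemma follows. $\Box$

\medskip
The next two lemmas follow the method of Lebedev and Olevskii. Call a measurable set {\it solid} if all its points are density points. For a measurable set $V$, let $V^\circ$ be the set of its density points that belong to $V$. Then $V^\circ$ is solid and $V\setminus V^\circ$ is null. A solid set remains solid after a null set is removed.

\begin{lemma}\label{AP}
Let $V_j$ and $V_j'$, $j=1,\dots,n$, be solid sets such that $V_j$ lies in the closure of $V'_j$. If there is a progression with $\o_j\in V_j$ for all $j$, then there is one with $\o_j\in V_j'$ for all $j$.
\end{lemma}
{\it Proof}. It suffices to replace one set $V_l$ by $V_l'$ and keep the others. Let $\theta$ be the step of the given progression, and let $0<\rho<\theta$. Pick $b\in V'_l$ with $|b-\o_l|<\rho$. If $|\theta'-\theta|<\rho$, then $b+(j-l)\theta'$ is within $n\rho$ of $\o_j$. For $j\ne l$, the set of such $\theta'$ with $b+(j-l)\theta'\notin V_j$ has measure at most that of $(\o_j-n\rho,\o_j+n\rho)\setminus V_j$, which is $o(\rho)$. So for small $\rho$ some $\theta'$ suits all $j\neq l$. $\Box$

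\begin{lemma}\label{cont}
Let $m$ be the symbol of a multiplier. Almost every $\o\in\R$ has the following property: for every $\delta>0$, the set $\{\o'\in E:\ |\o'-\o|<\delta,\ |m(\o')-m(\o)|<\delta\}$ has positive measure.
\end{lemma}
{\it Proof}. If the property fails at $\o$, then there are a rational open interval $I\ni\o$ and a rational open disc $D\ni m(\o)$ such that $m\notin D$ a.e.\ on $E\cap I$. It suffices to show that, for each such pair, the set $\{\o\in I:m(\o)\in D\}$ is null.

Suppose it is not. Then some $z\in D$ belongs to the essential range of $m|_I$. Let $\delta$ be the distance from $z$ to the boundary of $D$. The function $\mu=|m-z|^2$ is the symbol of a multiplier; let $B$ be its norm. Let $N$ be the null set given by Lemma \ref{transfer} for this multiplier and $x=w$. The sets
$$V^-=\{\o\in I:\mu(\o)<\delta^2/4\}^\circ\setminus N,\qquad V^+=\{\o\in I:\mu(\o)\ge\delta^2\}^\circ\setminus N$$
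are solid. The set $V^+$ is dense in $I$. The set $V^-$ has a density point, so it contains progressions of every length.

Let $n$ be a power of two. Take the Rudin--Shapiro signs $\e_j=\pm1$, for which $|\sum_{j=1}^n\e_je^{ijt}|\le\sqrt{2n}$ for all $t$ (Rudin (1959)). We may assume that at least half of them equal $+1$. By Lemma \ref{AP}, there is a progression with $\o_j\in V^+$ when $\e_j=1$ and $\o_j\in V^-$ when $\e_j=-1$. Then
$$\sum_j\e_j\mu(\o_j)\ge n\delta^2/4 .$$
On the other hand, Lemma \ref{transfer} and H\"older's inequality give $|\sum_j\mu(\o_j)c_jc_j'|\le B[c_j]_r[c'_j]_s$, with the supremum norm if $s=\infty$. Take $c_j=1$, $c_j'=\e_j$ if $r<2$, and $c_j=\e_j$, $c'_j=1$ if $r>2$. For $p<2$, the $L_p$-norm of the Dirichlet kernel of length $n$ is $o(\sqrt n)$. Hence $\sum_j\e_j\mu(\o_j)=o(n)$, a contradiction. $\Box$

\medskip
{\it Proof of Proposition \ref{P1}}. The set in question is invariant under multiplication by unimodular constants. By the Hahn--Banach theorem, it suffices to prove that $\|Q\|\le1$ whenever $|\Lambda_Q|\le1$ on this set. The latter condition means that $\|Q(h*x_0)\|_r\le\|h*x_0\|_r$ for all $h\in L_1$. Let $m$ be the symbol of $Q$. By Lemma \ref{transfer},
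\begin{equation}\label{contr}
[m(\o_j)c_j]_r\le[c_j]_r
\end{equation}
for progressions in $E\setminus N$, where $N$ is null.

Let $G$ be the set of Lebesgue points of $m$ that have the property from Lemma \ref{cont}. Its complement is null. Take a progression $(\o_j)$ in $G$ and $\delta>0$, and put
$$O_j=\{\o:|m(\o)-m(\o_j)|<\delta\},\qquad V_j=O_j^\circ\cap G,\qquad V_j'=(O_j\cap E)^\circ\setminus N .$$
Then $\o_j\in V_j$. By the definition of $G$, the set $V_j$ lies in the closure of $V_j'$. Lemma \ref{AP} gives a progression $(\o_j')$ in $E\setminus N$ with $|m(\o'_j)-m(\o_j)|<\delta$. Letting $\delta\to0$, we obtain (\ref{contr}) for all progressions in $G$.

Now let $f,\psi\in\D$, $T>0$, and $\theta=2\pi/T$. By the Poisson formula,
$$f_a(t):=\sum_{l\in\Z}f(t+lT)e^{-ia(t+lT)}=\frac1T\sum_{j\in\Z}F(a+j\theta)e^{ij\theta t},$$
and the last sum is finite. Define $\psi_a$ in the same way. For a.e.\ $a$ we have $a+\theta\Z\subset G$. Then (\ref{contr}) and H\"older's inequality give
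$$\Big|\frac1T\sum_j(mF\Psi)(a+j\theta)\Big|\le\|f_a\|_{L_r(-T/2,T/2)}\|\psi_a\|_{L_s(-T/2,T/2)}.$$
The right side tends to $\|f\|_r\|\psi\|_s$ as $T\to\infty$, uniformly in $a$. The average over $a\in(0,\theta)$ of the expression under the modulus is $(2\pi)^{-1}\int mF\Psi\,d\o=(Qf*\psi)(0)$. Hence $\|Q\|\le1$. $\Box$

\subsection{From sums of convolutions to a single convolution}
Replacing $\sum_jy_j*\psi_j$ by $(\sum_jy_j)*(\sum_j\psi_j)$ creates cross terms. We will make one half of them small and send the other half to the remote future. To measure them, put
$$\nn{u}={\rm dist}_A(u,A^+)+\sup_t\frac{|u(t)|}{1+|t|},\qquad u\in A .$$
This is a norm. Since functions with compact support are dense in $A$,
\begin{equation}\label{right}
\nn{u}\le2\|u\|_A,\qquad \nn{\tau_Su}\to0\quad\text{as }S\to+\infty .
\end{equation}

For $a\in\ell_1(\Z)$ and $T>0$, let $a_T$ be the measure with masses $a_n$ at the points $nT$. If $f\in L_p$ with $p<\infty$, or $f\in C_0(\R)$ and $p=\infty$, then
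\begin{equation}\label{dil}
\|a_T*f\|_p\to\|a\|_p\|f\|_p\quad\text{as }T\to\infty .
\end{equation}
This is clear if $f$ has compact support, and it extends by the bound $\|a_T*f\|_p\le\|a\|_1\|f\|_p$. The same holds for sequences $f\in\ell_1(\Z)$ and integer $T$.

We call two real sequences $a,b\in\ell_1(\Z)$ a {\it matched pair} if $(a*b)_0=1$ and $(a*b)_n=0$ for $n<0$.

\begin{lemma}\label{pair}
Let $\e>0$.
\begin{itemize}
\item[(i)] There is a matched pair with $\|a\|_r\le1+\e$ and $\|b\|_s\le1+\e$ such that $\|a\|_2\le\e$ if $r<2$, and $\|b\|_2\le\e$ if $r>2$.
\item[(ii)] If $r<2$, there is a matched pair with $\|a\|_r\le C_0$, $\|b\|_s\le C_0$ and $\sup_\theta|\sum_na_ne^{-in\theta}|\le\e$; in particular, $\|a\|_2\le\e$. Here $C_0\ge1$ is an absolute constant.
\end{itemize}
\end{lemma}
{\it Proof}. (i) Let $\rho,\sigma\in(0,1)$ and $\rho\sigma=1/2$. Put $\alpha_0=\beta_0=1$ and $\alpha_n=-\rho^n$, $\beta_{-n}=-\sigma^n$ for $n\ge1$; the other entries are zero. Then $(\alpha*\beta)_0=2$, and
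$$(\alpha*\beta)_{-l}=-\sigma^l\Big(1-\sum_{n\ge1}2^{-n}\Big)=0,\qquad l\ge1 .$$
So $a=\alpha/\|\alpha\|_r$ and $b=\|\alpha\|_r\,\beta/2$ form a matched pair.

If $(a,b)$ and $(a',b')$ are matched pairs, then so is $(a*a'_T,b*b'_T)$ for every positive integer $T$. By (\ref{dil}), for each integer $q\ge1$ there is therefore a matched pair whose norms in $\ell_r$, $\ell_s$ and $\ell_2$ are arbitrarily close to the $q$-th powers of those of $a$ and $b$.

If $r>1$, take $\rho=2^{-1/r}$ and $\sigma=2^{-1/s}$. Then $\|\alpha\|_r^r=\|\beta\|_s^s=2$, so $\|a\|_r=\|b\|_s=1$. Both sequences have more than one nonzero entry. Hence $\|a\|_2<1$ if $r<2$, and $\|b\|_2<1$ if $r>2$. It remains to take $q$ large.

If $r=1$, then $\|a\|_1=1$, while $\|b\|_\infty\to1$ and $\|a\|_2\to3^{-1/2}$ as $\sigma\to1$. Choose first $q$ with $3^{-q/2}<\e$, and then $\sigma$ close to $1$.

(ii) Let $\gamma(\theta)=\theta(\pi-|\theta|)$ on $[-\pi,\pi]$. Its periodic extension is odd and continuously differentiable. For an integer $M\neq0$, define the real sequence $d^M$ by $\sum_nd^M_ne^{-in\theta}=e^{iM\gamma(\theta)}$. Then $\|d^M\|_2=1$. Since $\gamma''=\pm2$ on each half of the period, van der Corput's lemma gives $\|d^M\|_\infty\le c|M|^{-1/2}$. Also $\sum_n n^2|d_n^M|^2\le\pi^2M^2$. The Cauchy--Schwarz inequality, applied separately to $|n|\le|M|$ and $|n|>|M|$, gives $\|d^M\|_1\le c|M|^{1/2}$. By H\"older's inequality,
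$$\|d^M\|_p\le C_0|M|^{1/p-1/2},\qquad1\le p\le\infty .$$
Take $a=M^{1/2-1/r}d^M$ and $b=M^{1/r-1/2}d^{-M}$ with $M$ large. Then $a*b$ is the unit mass at zero, and the bounds hold. $\Box$

\medskip
The next three statements have two versions. In the {\it first version}, $r\neq2$ is arbitrary and $c=C=1$. In the {\it second version}, $r<2$, $c=C_0$, $C=2C_0$, and the assertions in square brackets are added.

\begin{lemma}\label{atom}
Let $y=h*x_0$ with $h\in L_1$, and let $\psi\in L_s$. There are $y_n=h_n*x_0$ with $h_n\in L_1$, and $\psi_n\in L_s$, such that:
\begin{itemize}
\item[(i)] $\limsup\|y_n\|_r\le c\|y\|_r$ and $\limsup\|\psi_n\|_s\le c\|\psi\|_s$, and the corresponding norms over any bounded interval tend to zero;
\item[(ii)] $\nn{y_n*\psi_n-y*\psi}\to0$;
\item[(iii)] $\nn{f*\psi_n}\to0$ and $\nn{y_n*\varphi}\to0$ for all $f\in L_r$ and $\varphi\in L_s$.
\end{itemize}
{\rm[}Moreover, $\|H_n\|_\infty\to0$, and $h_n$ is real if $h$ is real.{\rm]}
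\end{lemma}
{\it Proof}. For each $n$, take $(a,b)$ from Lemma \ref{pair} with $\e=1/n$, using part (i) for the first version and part (ii) for the second. We have
$$(a_T*y)*(b_T*\psi)-y*\psi=\sum_{l\ge1}(a*b)_l\,\tau_{lT}(y*\psi).$$
By (\ref{right}) and dominated convergence, the norm $\nn{\cdot}$ of this sum tends to zero as $T\to\infty$. Fix $T\ge1$ so that this norm is below $1/n$, and so that $\|a_T*y\|_r$ and $\|b_T*\psi\|_s$ are within $1/n$ of their limits in (\ref{dil}).

Let $r<2$. Put
$$h_n=\tau_{-S}(a_T*h),\qquad \psi_n=\tau_S(b_T*\psi).$$
The function $y_n*\psi_n$ does not depend on $S$. Take $S$ so large that the norms of $y_n$ and $\psi_n$ over $[-n,n]$ are below $1/n$. By (\ref{right}), we may also require that $\nn{f*\psi_n}<1/n$ for the first $n$ members $f$ of a fixed dense sequence in $L_r$. This gives (i), (ii), the first half of (iii), and the assertion in brackets.

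Since the $y_n$ are bounded, it suffices to prove the second half of (iii) for $\varphi\in\D$. Let $\Phi$ be supported in $[-R,R]$. As $r<2$, we have $Y\Phi\in L_2$. By (\ref{FL1}),
$$2\pi\|y_n*\varphi\|_A\le\int_{-R}^R\Big|\sum_la_le^{-ilT\o}\Big|\,|Y\Phi|\,d\o\le(2R+2\pi)^{1/2}\|a\|_2\|Y\Phi\|_2\to0 .$$

If $r>2$, put $h_n=\tau_S(a_T*h)$ and $\psi_n=\tau_{-S}(b_T*\psi)$. Now a large $S$ makes $\nn{y_n*\varphi}$ small. The last estimate applies to $f*\psi_n$ with $f\in\D$, because $s<2$ and $\|b\|_2\le1/n$. $\Box$

\begin{lemma}\label{step}
Let $\lambda,\lambda',\eta>0$, and let $u\in A$ satisfy $\|u\|_A\le\lambda\lambda'$. Let $f\in L_r$ and $\varphi_1,\dots,\varphi_q\in L_s$. There are $y=h*x_0$ with $h\in L_1$, and $\psi\in L_s$, such that
$$\|y\|_r\le C\lambda+\eta,\qquad\|\psi\|_s\le C\lambda'+\eta,$$
and such that $\nn{y*\psi-u}$, $\nn{f*\psi}$ and all $\nn{y*\varphi_i}$ are less than $\eta$. {\rm[}Moreover, $\|H\|_\infty<\eta$, and $h$ is real if $x_0$ is real.{\rm]}
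\end{lemma}
{\it Proof}. By Proposition \ref{P1}, $u$ is within $\eta/4$ in $A$ of a finite sum $\sum_ly_l*\psi_l$, where $y_l=h_l*x_0$ and
$$\|y_l\|_r\le\lambda t_l^{1/r},\qquad\|\psi_l\|_s\le\lambda't_l^{1/s},\qquad t_l>0,\qquad\sum_lt_l=1 .$$
In the second version with real $x_0$, split each term as $({\rm Re}\,y_l)*\psi_l+({\rm Im}\,y_l)*(i\psi_l)$. This makes all $h_l$ real, with the same bounds and with $\sum_lt_l=2$.

Successively in $l$, replace $(y_l,\psi_l)$ by a remote member $(y'_l,\psi'_l)$ of the sequence from Lemma \ref{atom}. By parts (ii) and (iii) of that lemma, the functions
$$y_l'*\psi_l'-y_l*\psi_l,\qquad f*\psi_l',\qquad y'_l*\varphi_i,\qquad y_j'*\psi_l',\qquad y_l'*\psi_j'\qquad(j<l)$$
can all be made arbitrarily small in $\nn{\cdot}$. Put $y=\sum_ly_l'$ and $\psi=\sum_l\psi_l'$. The required bounds in $\nn{\cdot}$ follow, and so does the assertion in brackets.

It remains to bound $y$ and $\psi$. If $g\in L_p$ is fixed and the norms of $g_n$ over bounded intervals tend to zero, then
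$$\limsup\|g+g_n\|_p^p\le\|g\|_p^p+\limsup\|g_n\|_p^p .$$
In $C_0(\R)$, the corresponding bound is the maximum of the two norms. So, by Lemma \ref{atom}(i), the same choices can ensure that $\|y\|_r\le c\lambda(\sum t_l)^{1/r}+\eta$ and $\|\psi\|_s\le c\lambda'(\sum t_l)^{1/s}+\eta$. $\Box$

\begin{proposition}\label{P2}
Let $f\in L_r$ and $\lambda,\e>0$. Let $g_1,g_2,\ldots\in A^+$ satisfy $\|g_j\|_A\le1$. There are $h_n\in L_1$ and $\varphi_j\in L_s$ such that
$$\sum_n\|h_n*x_0\|_r\le C\lambda+\e,\qquad\|\varphi_1\|_s\le C/\lambda+\e,$$
and such that the process $x=f+\sum_nh_n*x_0$ satisfies
$$x*\varphi_j\in A^+,\qquad\nn{x*\varphi_j-g_j}\le\e/j\qquad\text{for all }j.$$
{\rm[}Moreover, $\sum_n\|H_n\|_\infty\le\e$, and all $h_n$ are real if $x_0$ is real.{\rm]}
\end{proposition}
{\it Proof}. Fix a sequence of positive integers $j(n)\le n$ in which every positive integer occurs infinitely often. Let $n^+$ be the first index after $n$ with $j(n^+)=j(n)$. Put $\delta_n=\e2^{-n-2}$, $\lambda_1=\lambda$, and $\lambda_n=\delta_n/C$ for $n\ge2$. Choose $\eta_n>0$ decreasing so fast that
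$$\theta_n:=3\sum_{l\ge n}\eta_l\le\delta_n\min(1,\lambda_{n^+}/C)\qquad\text{for all }n.$$

We start with $x=f$ and all $\varphi_j=0$, and update these functions step by step. At step $n$, let $j=j(n)$. We choose $u_n\in A$ such that $x*\varphi_j+u_n\in A^+$, as follows.
\begin{itemize}
\item If $j$ occurs for the first time, then $\varphi_j=0$. Take $u_n=g_j$ and $\lambda'_n=1/\lambda_n$.
\item If $n=l^+$, take $u_n$ with $\|u_n\|_A\le\theta_l$; we check below that this is possible. Put $\lambda_n'=\theta_l/\lambda_n$, so that $C\lambda_n'\le\delta_l$.
\end{itemize}
Apply Lemma \ref{step} to $u_n$, $\lambda_n$, $\lambda_n'$, $\eta_n$, the current $x$, and the current $\varphi_1,\dots,\varphi_n$. It gives $y_n=h_n*x_0$ and $\psi_n$. Replace $x$ by $x+y_n$ and $\varphi_j$ by $\varphi_j+\psi_n$. We have
$$(x+y_n)*(\varphi_j+\psi_n)=(x*\varphi_j+u_n)+(y_n*\psi_n-u_n)+x*\psi_n+y_n*\varphi_j .$$
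The first term belongs to $A^+$, and the sum of the others is less than $3\eta_n$ in $\nn{\cdot}$. Every other function $x*\varphi_i$ changes by less than $\eta_n$ in $\nn{\cdot}$. Hence ${\rm dist}_A(x*\varphi_j,A^+)<\theta_n$ from the end of step $n$ to the beginning of step $n^+$. This justifies the choice of $u_{n^+}$.

Since $\sum\delta_n=\e/4$ and $\sum\eta_n\le\delta_1$, we get $\sum\|y_n\|_r\le C\lambda+\e$. Also $\|\psi_1\|_s\le C/\lambda+\eta_1$ and $\|\psi_{l^+}\|_s\le\delta_l+\eta_{l^+}$. Thus $x$ converges in $L_r$, each $\varphi_j$ converges in $L_s$, and the bound for $\varphi_1$ holds. The functions $x*\varphi_j$ converge in $A$, so their limits belong to $A^+$.

The index $j$ does not occur before step $j$. Adding up all the changes of $x*\varphi_j$ and using (\ref{right}), we obtain
$$\nn{x*\varphi_j-g_j}\le\theta_j+2\sum_{l\ge j}\theta_l\le5\delta_j\le\e/j .$$
The assertion in brackets follows from that in Lemma \ref{step}. $\Box$

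\subsection{Proofs of the theorems and corollaries}
For $k\in\K$, put $c_k=\int(1+|t|)|k(t)|dt$. Then
\begin{equation}\label{ck}
|(k*u)(0)|\le c_k\nn{u},\qquad u\in A.
\end{equation}

{\it Proof of Theorem \ref{T1}}. If $k\ne0$, then $(k*u)(0)\ne0$ for some $u\in C_c^\infty(0,\infty)$, so $\Delta_r(k)>0$ by Lemma \ref{dual}. For $r=1$ we have $\|k-h\|_{\rm op}=\|k\|_1+\|h\|_1$, so $\Delta_1(k)=\|k\|_1$. The first quantity in (i) is at most the second, and the second is at most $\Delta_r(k)$. If $\X$ has a gap, both vanish by Lemma \ref{gap}.

Suppose that $\X$ has no gap. Consider the Banach space $\X\cap L_2$ with the norm $\|\cdot\|_r+\|\cdot\|_2$. For each rational interval, the elements whose Fourier transforms vanish on it form a closed subspace. This subspace is proper, since $\X\cap L_2$ is dense in $\X$. By Baire's theorem, some $x_0\in\X\cap L_2$ has no gap. We use the first version of Proposition \ref{P2} with this $x_0$. If $f\in\X$, the resulting process $x$ belongs to $\X$.

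Let us prove (i). By Lemma \ref{dual}, there is $g_1\in A^+$ with $\|g_1\|_A\le1$ and $|(k*g_1)(0)|\ge\Delta_r(k)-\e$. Take $f=0$, $\lambda=1$, and $g_j=0$ for $j\geq2$. Then $\|x\|_r\le1+\e$ and $\|\varphi_1\|_s\le1+\e$. By (\ref{cert}) and (\ref{ck}),
$$e_r\Big(k,\frac{x}{1+\e}\Big)\ge\frac{\Delta_r(k)-\e-c_k\e}{(1+\e)^2}.$$
Letting $\e\to0$ gives (i).

Let us prove (ii). Fix a countable family in $C_c^\infty(0,\infty)$ such that no nonzero $k\in\K$ satisfies $(k*g)(0)=0$ for all its members $g$. The rational translates and dilates of a nonnegative bump that are supported in $(0,\infty)$ will do. Normalize the members in $A$, and let $(g_j)$ list each of them infinitely often. Apply Proposition \ref{P2} with an arbitrary $f\in\X$ and with small $\lambda$ and $\e$. The resulting $x$ is as close to $f$ as we wish.

Suppose that $e_r(k,x)=0$. By (\ref{cert}), $(k*x*\varphi_j)(0)=0$ for all $j$. By (\ref{ck}), $|(k*g_j)(0)|\le c_k\e/j$. Each member $g$ is listed infinitely often, so $(k*g)(0)=0$. Hence $k=0$, and $x$ is totally $L_r$-unpredictable. $\Box$

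\medskip
{\it Proof of Theorem \ref{T2}}. Use the second version of Proposition \ref{P2} with $f=x_0$, with $\e/2$ in place of $\e$, with $\lambda=\e/(2C)$, and with the sequence $(g_j)$ just described. As above, $x$ is totally $L_r$-unpredictable, and $\|x-x_0\|_r\le\e$. Further, $X-X_0=(\sum_nH_n)X_0$ and $\sum_n\|H_n\|_\infty\le\e$. If $x_0$ is real, then so is $x$. $\Box$

\medskip
{\it Proof of Corollary \ref{C1}}. If $p$ vanishes on an interval, apply Lemma \ref{gap}. Otherwise $\{p>0\}$ is open and dense. Choose disjoint bounded open intervals $I_n$ with dense union whose closures lie in $\{p>0\}$. Choose $f_n\in\D$ with $\|f_n\|_r\le2^{-n}$ such that $0<F_n\le p/2$ on $I_n$ and $F_n=0$ elsewhere. Apply Theorem \ref{T2} to $x_0=\sum_nf_n$ with $\e=1$. $\Box$

\medskip
For the last two proofs, let $P(x)$ be the closure of $\{h*x:h\in\wK\}$ in $L_r$. It equals the closed span of $\{\tau_vx:v\ge0\}$. In particular, $x\in P(x)$, and $z\in P(x)$ implies $P(z)\subset P(x)$. If $x$ has a gap, then by Lemma \ref{gap} the space $P(x)$ contains $f*x$ for every $f\in L_1$, and hence all translates of $x$.

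\medskip
{\it Proof of Corollary \ref{C2}}. By (\ref{reg}), $x_L$ is a weak limit of functions $f*x$ with $f\in L_1$. So $x_L\in P(x)$ if $x$ has a gap. Conversely, let $x_L\in P(x)$. Then also $x_H=x-x_L\in P(x)$. Both $x_L$ and $x_H$ have gaps, so $k*x\in P(x_L)+P(x_H)\subset P(x)$ for all $k\in\K$. Thus $x$ is $L_r$-predictable. If this holds for all $x\in\X$, then $\X$ has a gap by Theorem \ref{T1}. $\Box$

\medskip
{\it Proof of Corollary \ref{C3}}. The random variable $\xi_x(t)-\sum_jc_j\xi_x(v_j)$ is symmetric $r$-stable, with scale proportional to $\|\tau_{-t}x-\sum_jc_j\tau_{-v_j}x\|_r$. Since $x$ is real, complex coefficients give no advantage in this approximation. Hence $\xi_x(t)$ is linearly determined by the past if and only if $\tau_{-t}x\in P(x)$. This holds for all $t$ if $x$ has a gap. If it holds for one $t>0$, then $\tau_{-t}P(x)\subset P(x)$. In that case $P(x)$ contains all translates of $x$, and $x$ is $L_r$-predictable. So the real process from Theorem \ref{T2} has the required property. $\Box$

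\begin{remark}
The condition $r\ne2$ enters in two essential places: the comparison of the Dirichlet kernel with the Rudin--Shapiro polynomials in Lemma \ref{cont}, and the small $\ell_2$-norm in Lemma \ref{pair}. The assumption of finite energy for $r>2$ is needed only to obtain Proposition \ref{P1}. We do not know whether Theorem \ref{T1} holds for $r>2$ without it.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bercovici, H., Foias, C., and Pearcy, C. (1985). {\it Dual Algebras with Applications to Invariant Subspaces and Dilation Theory}. CBMS Regional Conference Series 56, Amer. Math. Soc.
\item Bingham, N.H. (2012). Szeg\H{o}'s theorem and its probabilistic descendants. {\it Probability Surveys} {\bf 9}, 287--324.
\item Brown, S.W. (1978). Some invariant subspaces for subnormal operators. {\it Integral Equations Operator Theory} {\bf 1}, 310--333.
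\item Cambanis, S., and Soltani, A.R. (1984). Prediction of stable processes: spectral and moving average representations. {\it Z. Wahrsch. Verw. Gebiete} {\bf 66}, 593--612.
\item Cheng, R., Mashreghi, J., and Ross, W.T. (2020). {\it Function Theory and $\ell^p$ Spaces}. University Lecture Series 75, Amer. Math. Soc.
\item de Leeuw, K. (1965). On $L_p$ multipliers. {\it Ann. of Math.} {\bf 81}, 364--379.
\item Dokuchaev, N. (2008). The predictability of band-limited, high-frequency, and mixed processes in the presence of ideal low-pass filters. {\it J. Phys. A} {\bf 41}, 382002; arXiv:0708.0347.
\item Dokuchaev, N. (2010). Predictability on finite horizon for processes with exponential decrease of energy on higher frequencies. {\it Signal Processing} {\bf 90}, 696--701.
\item Dokuchaev, N. (2017). On linear weak predictability with single point spectrum degeneracy. arXiv:1705.02746.
\item Dokuchaev, N. (2024). On predictors and filters for non-decaying unbounded continuous time signals. arXiv:2405.05566.
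\item Fig\`a-Talamanca, A. (1965). Translation invariant operators in $L^p$. {\it Duke Math. J.} {\bf 32}, 495--501.
\item Krein, M.G. (1945). On a problem of extrapolation of A.N. Kolmogorov. {\it Dokl. Akad. Nauk SSSR} {\bf 46}, 306--309.
\item Lebedev, V., and Olevskii, A. (1994). Idempotents of Fourier multiplier algebra. {\it Geom. Funct. Anal.} {\bf 4}, 539--544.
\item Lebedev, V., and Olevskii, A. (2006). $L^p$-Fourier multipliers with bounded powers. {\it Izv. Math.} {\bf 70}, 549--585.
\item Lev, N., and Olevskii, A. (2011). Wiener's `closure of translates' problem and Piatetski-Shapiro's uniqueness phenomenon. {\it Ann. of Math.} {\bf 174}, 519--541.
\item Rudin, W. (1959). Some theorems on Fourier coefficients. {\it Proc. Amer. Math. Soc.} {\bf 10}, 855--859.
\end{list}
\end{document}
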